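# Scheduling Without Memory in Queueing Networks with Unknown Statistics: Near-Optimal Delay from Queue Lengths Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that schedule a queueing network with unknown statistics usually keep estimates, counters or weights. This paper shows that the full capacity region, and essentially the optimal heavy-traffic order of delay, can be reached without storing anything. We consider multi-hop networks with general scheduling constraints, at least three queues, and exogenous arrivals at every queue. The arrival rates, service rates and routing probabilities are all unknown.

We construct one deterministic map from the current queue lengths to schedules under which the expected queue length at every time is $O(\omega(1/\delta)/\delta)$. Here $\delta$ is the traffic slackness and $\omega$ is any prescribed function tending to infinity, however slowly. Order $1/\delta$ is unavoidable even with known statistics. The queue length tail decays exponentially at a rate of order $\delta$.

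We also prove two limits. With one queue, no memoryless policy need be throughput optimal. With $J$ servers, the queue length must be exponential in $J$ unless the scheduler stores $\Omega(J)$ bits.

## 1 Introduction

A constrained queueing network consists of queues and of service activities that compete for shared resources. In each time slot a scheduler activates a compatible set of activities, and each completed job moves to another queue or leaves. Examples include computing clusters with heterogeneous servers, wireless networks with interference, and hospitals with cross-trained staff.

When the service and routing statistics are known, MaxWeight [1] stabilizes every arrival rate vector inside the capacity region. It is *memoryless*: its decision is a fixed function of the current queue lengths. That function depends on the statistics, however. When they are unknown, the standard remedy is to learn them.

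Yang, Srikant and Ying [2] asked how much this learning affects queueing, and showed that it need not change the order of the queue length. We ask a question that comes before theirs: does the scheduler have to retain any observations at all? Prior work falls into two groups.

**Algorithms with Memory:** MaxWeight with UCB has asymptotic average queue length $O(1/\delta)$ in multi-server systems, and a discounted version handles drifting rates [2]. For multi-hop networks with unknown routing, Freund, Lykouris and Weng [3] obtain a time-averaged bound $\tilde O(1/\delta)$ over all horizons. Pedarsani, Walrand and Zhong [4] avoid estimating rates when the rates factorize, but they store and update an allocation vector.

**Memoryless Algorithms:** Policies that use no statistics are known to be throughput optimal under structural conditions. Examples are head-of-the-line proportional processor sharing when each class has one server [5], and longest-queue-first under local pooling [6] or on tree-shaped activity graphs [7]. In the other direction, Unlu and Zhong [8] show that essentially every switching-curve policy is unstable for some stabilizable two-queue, two-server system. We know of no published memoryless policy with a stability or delay guarantee for general networks with unknown statistics.

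The contributions of this paper are as follows.

- **Theoretical Results:** One memoryless policy, fixed before the statistics are chosen, is throughput optimal. It has any-time expected queue length $O(\omega(1/\delta)/\delta)$ and a tail exponent of order $\delta$ (Theorem 1). For comparison, the any-time tail exponent in [2] is $\tilde\Theta(\delta^4)$.

- **Fundamental Limits:** The result fails for one queue (Theorem 2), and its constant must be exponential in the number of servers (Theorem 3). For the networks considered here, memory therefore matters for the dependence on system size, but hardly at all for the dependence on load. Memory lower bounds of a different kind are known for dispatching [9].

- **Methodology:** The policy reads a guess of the statistics from the position of the queue vector. Searching a dense list of guesses comes from universal adaptive control [10, 11], where the controller stores the current index. Here the index is encoded in the queues that must be drained, and a wrong guess must be unable to trap them. The proof also uses the shifted-plan argument of receding-horizon control [12], Hoffman's error bound [13], and the Bernoulli-part decomposition [14].

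## 2 Model

There are $I$ queues and $K$ activities. Activity $k$ takes jobs from queue $s(k)$. The allowed schedules form a family $\mathcal S$ of sets of activities that is closed under taking subsets. In particular, the scheduler may idle. It cannot run more activities on a queue than that queue has jobs.

Time is slotted. A scheduled activity $k$ completes a job with probability $\mu_k\in[0,1)$. The job then joins queue $j$ with probability $P_{kj}$, and leaves with the remaining probability. Queue $i$ also receives $A_i(t)\in\{0,\dots,U\}$ exogenous arrivals, identically distributed over time with mean $\lambda_i$. All these random variables are independent.

Let $Q(t)$ be the queue length vector and $\|\cdot\|$ the maximum norm. Under schedule $\sigma$, the mean increment of $Q(t)$ is $\lambda+r_\sigma$, where

$$r_\sigma=\sum_{k\in\sigma}\mu_k\Big(\sum_jP_{kj}e_j-e_{s(k)}\Big).$$

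Let $r$ be the matrix with columns $r_\sigma$.

**Assumption 1.** There is $p_0>0$ such that $\Pr(A_i(t)=0)\ge p_0$ and $\Pr(A_i(t)=1)\ge p_0$ for every $i$.

The network has *slackness* $\delta>0$ if some probability vector $u$ on $\mathcal S$ satisfies

$$\lambda+ru\le-\delta\mathbf 1.\tag{1}$$

Any smaller positive number is then also a slackness, so we take $\delta\le p_0$ in Theorem 1.

The scheduler knows only $I$, $s(\cdot)$ and $\mathcal S$. It does not know $\lambda$, $\mu$, $P$, $U$, $p_0$ or $\delta$.

A multi-server system is the special case in which activities are queue–server pairs, each server runs at most one activity, and $P=0$. This is the model of [2] with geometric, preemptive service in place of bounded, nonpreemptive service.

## 3 Algorithm

Let $I\ge3$, and let $\omega:[1,\infty)\to[1,\infty)$ be nondecreasing and unbounded. Fix nondecreasing positive integers $G_n\to\infty$ with

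$$G_n\le\omega(2^{n-1}),\qquad G_n\le\max\{1,n/2\},\qquad G_{n+1}\le G_n+1.$$

Fix $n_0$ with $2^{n_0/2}\ge64K$.

**The Planning Rule.** A *guess* is a tuple $(\hat\lambda,\hat r,M,\tau)$ with rational entries and $M,\tau>0$. Enumerate all guesses as $\theta_1,\theta_2,\dots$.

The rule takes a guess, a horizon $T$, finitely many *ceilings* $F_\ell q\le b_\ell$ with nonnegative rows $F_\ell$, and a secondary cost $\zeta$. Put

$$\psi(q)=\max\Big\{0,\ \max_\ell(F_\ell q-b_\ell)\Big\},\qquad \Phi=M\psi+\zeta.$$

At state $q$, the rule solves

$$\min_{D\in\mathcal D}\ \Phi(q+T\hat\lambda+\hat rD),\qquad \mathcal D=\Big\{D\in\mathbb R_+^{\mathcal S}:\sum_\sigma D_\sigma=T\Big\}.\tag{2}$$

It takes the lexicographically smallest minimizer and returns the schedule with the largest entry. Ties are broken in a fixed order.

**Slabs.** At scale $n\ge n_0$, write $\xi=q/2^n$ and $i(n)=1+(n\bmod3)$. Queue $i(n)$ is the *anchor* and queue $i(n-1)$ is the *riser*. The other queues form the set $L=L_n$. Define

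$$x=\xi_{i(n)},\quad y=\xi_{i(n-1)},\quad z=\max_{j\in L}\xi_j,\quad \phi_j=8y+\xi_j-129,\quad \phi=\max_{j\in L}\phi_j.$$

*Slab $n$* is the box

$$\{32\le x<35,\ \ y<16,\ \ z<72\}.$$

The slabs are disjoint. Indeed, at scale $n$, slab $n-1$ has $y\ge16$, and all lower slabs have every coordinate below $18$.

The *height* of a state in slab $n$ is

$$h=\max\{x-33,\ z-71,\ \phi\}.\tag{3}$$

The *working region* $\Omega_n$ consists of the states of slab $n$ that have either $h<1$, or both $h<2$ and $z<64$.

**Layers.** The *layers* at scale $n$ are the intervals $[a,a+w)$ with

$$w=2^{-g},\qquad a=\iota+1-2^{1-g},\qquad \iota\in\{0,1\},\quad 1\le g\le G_n.$$

We call $g$ the index of the layer. Each of $[0,1)$ and $[1,2)$ contains one layer of each index.

**Algorithm 1** (input $q=Q(t)$).

1. If $q$ is in slab $n$, use scale $n$ and the height (3). Idle if $q\notin\Omega_n$.
2. If $q$ is in no slab, use the scale $n\ge n_0$ at which $h:=\max_{j\ne1}\xi_j-73$ lies in $[0,1)$. There is at most one such scale. Idle if there is none.
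3. Idle if $h$ is in no layer. Otherwise let $[a,a+w)$ be its layer, with index $g$.
4. The mode is *guide* outside the slabs. Inside a slab it is *wait* if $\phi<a$, and *slide* if $\phi\ge a$.
5. Run the planning rule with guess $\theta_g$, horizon $T=\tau w2^n$, and the data of Table 1. The ceilings are multiplied by $2^n$, so that they are expressed in $q$.
6. From the returned schedule, delete the activities of every queue that Table 1 does not allow to be served. We call these queues *blocked*.

**Table 1.** The three modes. In the last two rows, $j$ ranges over $L$.

| Mode | Ceilings | $\zeta(q)$ | Queues that may be served |
|---|---|---|---|
| guide | $\xi_j\le73+a+\frac w4$ for $j\ne1$ | $0$ | $j\ne1$ with $\xi_j\ge73+a+\frac w8$ |
| wait | $x\le33+a+\frac w4$ and $\xi_j\le71+a+\frac w4$ | $0$ | the anchor if $x\ge33+a+\frac w8$; $j$ if $\xi_j\ge71+a+\frac w8$ |
| slide | $x\le33+a+\frac{3w}4$ and $\phi_j\le a+\frac{3w}4$ | $\max_{j\in L}q_j$ | the anchor if $x\ge33+a+\frac w8$; $j$ if $\phi_j\ge a+\frac w8$; the riser if $\phi\ge a+\frac w2$ |

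Every served queue holds at least $2^n\ge K$ jobs, so the schedule is admissible. The algorithm solves at most one linear program per slot and carries nothing over to the next slot.

## 4 Main Result

### 4.1 Near-Optimal Delay Without Memory

**Theorem 1.** *Consider Algorithm 1 on a network with $I\ge3$ that satisfies Assumption 1 and has slackness $\delta\in(0,p_0]$. If $Q(0)=0$, then for all $t\ge0$ and $v\ge1$,*

$$\Pr(\|Q(t)\|\ge v)\le C\,\omega(v)\,e^{-c\delta v},\qquad E\Big[\sum_iQ_i(t)\Big]\le \frac{C\,\omega(1/\delta)}{\delta}.$$

*From any other initial state, the tail bound holds for $\limsup_{t\to\infty}\Pr(\|Q(t)\|\ge v)$. The constants $C,c>0$ depend only on the policy and on $(\mu,P,U,p_0)$. They do not depend on $\delta$, or otherwise on the arrival distributions.*

The proof is in Appendix B.

For example, we may take $\omega$ of order $\log\log v$. The order $1/\delta$ cannot be improved even for a single queue with known rates [15].

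The theorem covers every initial state. So if the statistics change finitely many times, the asymptotic tail bound holds for the final statistics, with no discount factor or restart.

### 4.2 What Memory Is Needed For

The next two results allow randomized policies.

**Theorem 2.** *Consider one queue and two activities, at most one of which can run at a time. Every memoryless policy is unstable for some statistics with slackness $0.3$, in the sense that $Q(t)\to\infty$ in probability.*

A policy has *$m$ bits of memory* if the distribution of its schedule is a fixed function of $Q(t)$ and of an internal state with $2^m$ values. The internal state may be updated arbitrarily.

**Theorem 3.** *Consider a multi-server system with three queues and $J\ge150$ servers. For every policy with $m$ bits of memory, there are statistics with slackness $J/40$ for which*

$$\limsup_{t\to\infty}\frac1t\sum_{s<t}E\Big[\sum_iQ_i(s)\Big]\ \ge\ \frac14\Big\lfloor 2^{-(m+1)/3}e^{J/54}\Big\rfloor .$$

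The proofs are in Appendices A and C. In contrast with Theorem 3, the bounds for the learning algorithms in [2] are polynomial in the numbers of queues and servers.

## 5 Proof Roadmap

From now on, *constants* have only the dependence allowed in Theorem 1. The values of $C$ and $c$ may change from line to line.

### 5.1 An Approximate Guess Loses No Throughput

The first lemma shows that the accuracy needed from a guess does not shrink with $\delta$. Using the true statistics, define

$$\Psi(q)=\min_{D\in\mathcal D}\psi(q+T\lambda+rD),\qquad W(q)=\min_{D\in\mathcal D}\Phi(q+T\lambda+rD).$$

**Lemma 1.** *There are constants $M\in\mathbb N$, $\epsilon\in(0,1]$ and $C_1$ with the following property in every mode.*

*Suppose $T\ge C_1$, the guess uses this $M$, and all entries of $\hat\lambda-\lambda$ and $\hat r-r$ have absolute value at most $\epsilon$. Let the planning rule return $\sigma$ at $q$, and let $\|\bar q-q\|\le\epsilon T$. Obtain $\sigma'$ from $\sigma$ by deleting the activities of a set $B$ of queues. Suppose that $F_\ell\bar q\le b_\ell-C_1T$ for every ceiling that involves a queue in $B$. Then:*

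1. *$\Psi(\bar q+\lambda+r_{\sigma'})\le\Psi(\bar q)$.*
2. *In slide mode, if also $\bar q_j\le\zeta(\bar q)-C_1T$ for all $j\in B\cap L$, then $W(\bar q+\lambda+r_{\sigma'})\le W(\bar q)-\delta$.*

### 5.2 The Search Runs in One Direction

The blocking rules make the layers one-way on every sample path.

**Lemma 2.**

1. *During a visit to slab $n$, we have $x\ge32$ up to and including the exit time, and $\Omega_n$ is never re-entered once left. Within $\Omega_n$, the height never falls below a layer endpoint that it has reached, and slide mode never changes to wait mode in the same layer.*
2. *Let $\vartheta\in\{64,70,72\}$ and $k\in\mathbb Z$. A step taken from outside the slabs cannot bring a queue from at least $\vartheta2^k$ to below $\vartheta2^k$.*

### 5.3 A Good Guess Stops the Search

Define the martingale

$$N(t)=Q(t)-Q(0)-\sum_{s<t}(\lambda+r_{\sigma(s)}),$$

where $\sigma(s)$ is the schedule actually used. For a constant $\eta>0$, call a time interval *$n$-quiet* if $\|N(t)-N(s)\|\le\eta2^n$ for all $s\le t$ in it with $t-s\le2^{n+12}/\delta$.

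**Lemma 3.** *There are constants $\eta$ and $n_1$ such that the following hold within any $n$-quiet interval, for $n\ge n_1$.*

1. *Suppose the state is in $\Omega_n$ with $h<\iota$, where $\iota\in\{0,1\}$. Then $h<\iota+1$ up to and including the first time outside $\Omega_n$.*
2. *Suppose the state is in no slab and $\|Q\|<73\cdot2^n$. Then $\max_{j\ne1}Q_j<74\cdot2^n$ up to and including the first time that the state is in a slab or $Q_1\ge2^{n+10}$.*

A state that enters slab $n$ with $h<0$ can therefore leave only through the face $y=16$. The slanted ceiling makes all the queues in $L$ short at that face. As a result, the state enters slab $n-1$ with $h<0$, where the three roles rotate and the descent continues. The guide mode and the second set of layers bring every other state onto this route.

### 5.4 A Bad Guess Cannot Trap the State

**Lemma 4.** *From any state in slab $n$, the expected time to leave the slab is at most $CG_n4^n$.*

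The reason is that the slide rule is invariant under translation by the vector

$$d=e_{i(n-1)}-8\sum_{j\in L}e_j.$$

Whatever its guess, the rule cannot see or correct arrival noise in this direction. The factor $G_n$ in Lemma 4 is the only source of $\omega$ in Theorem 1.

## 6 Conclusions

For networks with at least three queues, all fed by exogenous arrivals, the current queue lengths suffice for throughput optimality and almost order-optimal delay, even when all statistics are unknown. The result concerns what is possible: Algorithm 1 idles deliberately, and its constants are very large. Theorem 3 shows that an exponential constant cannot be avoided.

We leave open whether $\omega$ can be removed, whether the result holds for general two-queue networks, and whether it extends to queues without exogenous arrivals.

## Appendices: Table of Contents

- Appendix A gives the one-queue counter-example (Theorem 2).
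- Appendix B proves Theorem 1.
- Appendix C proves Theorem 3.
- Appendix D proves Lemmas 1–4.

## A A Counter-Example with One Queue

Let the arrivals be Bernoulli$(0.6)$. Compare the systems with $(\mu_1,\mu_2)=(0.9,0.1)$ and $(0.1,0.9)$. Let $m_k$ and $m_k'$ be their completion probabilities at queue length $k$ under the policy. Then $m_k+m_k'\le1$, and $m_k=0$ exactly when $m_k'=0$.

The queue cannot move down from a level with $m_k=0$. If there are infinitely many such levels, then $Q(t)\to\infty$.

Otherwise let $k_0$ be the largest such level. Each system eventually becomes an irreducible birth–death chain on $\{k\ge k_0\}$. In the first system, the up and down probabilities are $u_k=0.6(1-m_k)$ and $d_k=0.4m_k$. Its invariant measure satisfies

$$\nu_n=\prod_{k=k_0+1}^n\frac{u_{k-1}}{d_k}\ge0.6\prod_{k=k_0+1}^n\frac{u_k}{d_k}.$$

Since $(1-m_k)(1-m_k')\ge m_km_k'$, the two invariant measures satisfy $\nu_n\nu_n'\ge0.36\,(9/4)^{n-k_0}$. At least one of them is not summable. That chain is null recurrent or transient, which proves Theorem 2. ∎

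## B Proof of Theorem 1

Throughout this appendix the scales exceed a large constant. The increments of $Q$ are bounded, so one step changes each scaled coordinate by $o(1)$.

### B.1 Following the State from Slab to Slab

A *sojourn* is a maximal run of slots spent in one slab, or outside all slabs. A visit to a slab is *clean* if it starts with $h<0$. It is *high* if it starts with $z\ge64$.

**Claim 1.** *Let $n$ be large. Suppose $\|Q(s)\|\le2^n$, and $[s,t]$ is $k$-quiet for all $n-17\le k\le n+3$. Then $\|Q\|\le2^{n+10}$ throughout $[s,t]$. Moreover, at most $40$ sojourns meet $[s,t]$ before the first time that $\|Q\|\le2^{n-11}$.*

*Proof.* We follow the path until it reaches $\|Q\|\le2^{n-11}$ or the interval ends. The steps below use quietness only at the stated scales.

**Step 1: A clean visit to slab $m$ is followed immediately by a clean visit to slab $m-1$.**

Call a step from $\Omega_m$ to $\{y\ge16\}$ a *success*. On $\Omega_m$ we have $\phi<2$. So after a success,

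$$16\le y\le16+o(1),\qquad z\le3+o(1),\qquad x\le35+o(1).$$

At scale $m-1$, the old riser is the anchor, the new riser belongs to $L_m$, and the old anchor belongs to $L_{m-1}$. The new coordinates therefore satisfy

$$32\le x'\le32+o(1),\qquad y'\le6+o(1),\qquad z'\le70+o(1).$$

Since $8\cdot6+70<129$, this is a state of slab $m-1$ with negative height.

In a clean visit, Lemma 3(1) gives $h<1$ at the first time outside $\Omega_m$. This forces $y\ge16$, so the visit ends in a success.

**Step 2: A high visit to slab $m$ ends in a success, or with $z\ge64$.**

If the visit starts outside $\Omega_m$, the policy idles until it ends, so $z\ge64$ persists.

Otherwise it starts with $h<1$. Lemma 3(1) gives $h<2$ at the first time outside $\Omega_m$. At that time, $y\ge16$ or $z\ge64$. In the second case the policy idles for the rest of the visit.

**Step 3: Motion outside the slabs.**

Suppose the state is in no slab and $\|Q\|<73\cdot2^m$. Queue $1$ is not served. By Lemma 3(2), the other queues stay below $74\cdot2^m$. Hence any slab of index at least $m+2$ that the state enters has queue $1$ as its anchor. Its index is then a multiple of $3$.

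Let $k$ be the multiple of $3$ in $\{m+3,m+4,m+5\}$. Suppose no slab is entered before $Q_1$ reaches $32\cdot2^k\le2^{m+10}$. At that moment, at scale $k$,

$$32\le x\le32+o(1),\qquad y,z<74/8.$$

This starts a clean visit to slab $k$. So the next visit either has index at most $m+2$, or is clean with index at most $m+5$.

**Step 4: What can follow a visit to slab $m$.**

On exit, $\|Q\|<73\cdot2^m$. By Lemma 2, two facts persist until the next visit begins:

- The coordinate that crossed an upper face of slab $m$ stays beyond that face. So the next slab is not $m$.
- $Q_{i(m)}\ge32\cdot2^m$. So the next slab is not $m+1$, whose riser is $i(m)$. Nor is it a slab of index at most $m-2$.

Together with Step 3, this leaves two kinds of non-clean successor:

- a *down-step* to slab $m-1$, which is high because $i(m)\in L_{m-1}$;
- an *up-step* to slab $m+2$, which requires $m\equiv1\pmod3$.

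**Step 5: At most four consecutive visits are not clean.**

Suppose a high visit to slab $m$ ends without success. By Step 2 and Lemma 2(2), some queue remains at least $64\cdot2^m$ until the next visit. This rules out slab $m-1$. So two non-clean down-steps cannot be consecutive.

An up-step leads to an index congruent to $0$ modulo $3$. The only possible non-clean successor is then a down-step, to an index congruent to $2$. From there, neither kind of non-clean step is possible.

The longest non-clean sequence is thus an initial visit followed by a down-step, an up-step and a down-step. No index in a non-clean sequence exceeds the initial one by more than $2$.

**Step 6: Counting.**

We have $\|Q(s)\|<73\cdot2^{n-6}$. So the first visit has index at most $n-4$, or is clean with index at most $n-1$. Non-clean visits then have index at most $n-2$, and the first clean visit has index at most $n+3$. By Step 1, all later visits are clean and descend one index at a time.

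Every visit before the stopping time has index at least $n-17$, because lower slabs lie in $\{\|q\|\le2^{n-11}\}$. There are therefore at most $4$ non-clean visits, $21$ clean visits and $5$ outside sojourns. Throughout, $\|Q\|<74\cdot2^{n+3}<2^{n+10}$.

This upper bound extends to all of $[s,t]$. If it were violated, we could apply the same argument from the last earlier time at which $\|Q\|\le2^n$. ∎

### B.2 Bounding the Duration of a Descent

Let $n$ be large with $\delta2^n\ge1$. Put

$$T_n=\big\lceil C_2\,\delta2^n\,G_n4^n\big\rceil$$

for a large constant $C_2$. We show that

$$\Pr\big(\|Q(T_n)\|>2^n\big)\le\varepsilon_n:=CG_ne^{-c\delta2^n}\quad\text{whenever }\|Q(0)\|\le2^{n+1}.\tag{4}$$

**Quietness.** Cover $[0,T_n]$ by $O(1+\delta T_n/2^n)$ overlapping windows of length $O(2^n/\delta)$. Apply the maximal Azuma–Hoeffding inequality to $N$ in each window. The probability that $[0,T_n]$ fails to be $k$-quiet for some $k\in[n-27,n+4]$ is at most

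$$CG_n(\delta2^n)^2e^{-c\delta2^n}.$$

**Sojourn lengths.** Stop the process if $\|Q\|$ exceeds $2^{n+11}$. From any state, the current sojourn then has expected remaining length at most $CG_n4^n$. For slabs, this is Lemma 4. Outside the slabs, it holds because queue $1$ is not served and receives a job with probability at least $p_0$ in each slot.

By Markov's inequality and the Markov property, a sojourn lasts more than $2jCG_n4^n$ slots with probability at most $2^{-j}$. For large $C_2$, the first $41$ sojourns of the stopped process therefore end before $T_n$, except with probability $Ce^{-c\delta2^n}$.

**Conclusion.** Exclude these two exceptional events. Claim 1, with $n+1$ in place of $n$, shows that the process is not stopped and reaches $\|Q\|\le2^{n-10}$ before $T_n$. Claim 1, with $n-10$ in place of $n$, then keeps $\|Q\|\le2^n$ until $T_n$. Absorbing $(\delta2^n)^2$ into the exponential gives (4).

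Quietness and Claim 1 also give

$$\Pr\big(\|Q(t)\|>2^n\big)\le\varepsilon_n\quad\text{whenever }t\le T_n\text{ and }\|Q(0)\|\le2^{n-10}.\tag{5}$$

### B.3 Bounding the Tail Recursively

Let $f_n(t)=\Pr(\|Q(t)\|>2^n)$. By (4) and the Markov property,

$$f_n(t)\le f_{n+1}(t-T_n)+\varepsilon_n\qquad(t\ge T_n).\tag{6}$$

Suppose $\|Q(0)\|\le2^{n-10}$. Iterate (6) until (5) applies. Since $G_{n+j}\le G_n+j$, we obtain

$$\sup_tf_n(t)\le\sum_{k\ge n}\varepsilon_k\le CG_ne^{-c\delta2^n}.\tag{7}$$

For $Q(0)=0$, this covers every large $n$ with $\delta2^n\ge1$. For the remaining $n$, the final bound in (7) holds after enlarging $C$.

For an arbitrary initial state, (7) holds for all sufficiently large $n$. Taking $\limsup_t$ in (6) and inducting downward gives the same bound for $\limsup_tf_n(t)$ at every $n$.

The tail bounds in Theorem 1 follow by choosing $2^n<v\le2^{n+1}$.

For the mean, let $n_*=\lceil\log_2(1/\delta)\rceil$, so that $G_{n_*}\le\omega(1/\delta)$. By (7),

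$$E\|Q(t)\|\le2^{n_*}+C\sum_{j\ge0}2^{n_*+j+1}(G_{n_*}+j)e^{-c2^j}\le\frac{C\,\omega(1/\delta)}{\delta}.$$

Theorem 1 is proved. ∎

## C Proof of Theorem 3

Let the arrivals to each queue be Binomial$(J,0.2)$. Give each server a preferred queue, independently and uniformly at random. A server completes jobs with probability $0.9$ at its preferred queue, and $0.1$ at the others. Put

$$B=\big\lfloor2^{-(m+1)/3}e^{J/54}\big\rfloor.$$

Fix a queue vector and an internal state. The expected number of servers that the policy assigns to their preferred queues is a function of the random preferences. It is a sum of $J$ independent $[0,1]$-valued variables, each with mean at most $1/3$. By Hoeffding's inequality, it exceeds $J/2$ with probability at most $e^{-J/18}$.

Take a union bound over all internal states and all $q\in\{0,\dots,B-1\}^3$. The failure probability is at most $2^mB^3e^{-J/18}\le1/2$.

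Also, some queue is preferred by fewer than $J/4$ servers with probability at most $3e^{-J/72}<1/2$. Fix preferences for which neither bad event occurs.

Assigning every server to its preferred queue gives slackness $0.9J/4-0.2J=J/40$. Under the policy, however, the expected number of departures per slot is at most $0.5J$ when $\|Q\|<B$, and at most $0.9J$ otherwise. The total arrival rate is $0.6J$. Hence

$$E\Big[\sum_iQ_i(t)\Big]\ge0.1Jt-0.4J\sum_{s<t}\Pr(\|Q(s)\|\ge B).$$

We may assume that the limit superior in the theorem is finite. Then $E[\sum_iQ_i(t)]/t\to0$ along a subsequence. Along that subsequence,

$$\frac1t\sum_{s<t}\Pr(\|Q(s)\|\ge B)\ge\frac14-o(1).$$

The time-averaged expected queue length is therefore at least $B/4-o(1)$. ∎

## D Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 1

We use Hoffman's bound [13] in the following form. For every real matrix $A$ there is $H(A)<\infty$ such that, whenever $\{p:Ap\le b\}$ is nonempty, every point $p'$ is within distance $H(A)\|(Ap'-b)^+\|$ of that set. The constant does not depend on $b$.

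Only finitely many ceiling matrices occur in Algorithm 1, so the constants below can be chosen to work for all of them. Write $q(D)=\bar q+T\lambda+rD$.

**Step 1: Every $v$ with $\|v\|\le\delta$ equals $\lambda+ru$ for some probability vector $u$.**

By (1), some $u$ satisfies $\lambda+ru\le v$. Among these, choose one that minimizes $\sum_\sigma u_\sigma|\sigma|$.

Suppose the inequality is strict in coordinate $i$. Since $v_i\le p_0\le\lambda_i$, some schedule in the support of $u$ serves queue $i$. Move a little mass from this schedule to the one obtained by deleting its activities at $i$. No other coordinate of $ru$ increases, so the constraints still hold. This contradicts minimality.

**Step 2: For large $M$, every minimizer of $\Phi(q(D))$ also minimizes $\psi(q(D))$.**

Apply Hoffman's bound to the polyhedron $\{D\in\mathcal D:\psi(q(D))\le\Psi(\bar q)\}$. Any $D\in\mathcal D$ is within distance $C[\psi(q(D))-\Psi(\bar q)]$ of it. Moving this distance raises $\zeta(q(D))$ by at most $C'[\psi(q(D))-\Psi(\bar q)]$. Any integer $M>C'$ therefore works.

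**Step 3: The returned schedule appears in a truly optimal plan.**

On $\mathcal D$, the objective in (2) differs from $\Phi(q(D))$ by at most $C\epsilon T$. So its minimizer $\hat D$ satisfies

$$\Phi(q(\hat D))\le W(\bar q)+C\epsilon T.$$

The function $\Phi$ is a maximum of finitely many affine functions. By Hoffman's bound, some minimizer $D$ of $\Phi(q(\cdot))$ has $\|D-\hat D\|\le C\epsilon T$. This constant does not depend on $\lambda$, $\bar q$, $T$ or $b$, which enter only the right-hand sides.

Since $\hat D_\sigma\ge T/|\mathcal S|$, we get $D_\sigma\ge1$ when $\epsilon$ is small and $T\ge C_1$ is large. Put $q^*=q(D)$. Then $\Phi(q^*)=W(\bar q)$, and Step 2 gives $\psi(q^*)=\Psi(\bar q)$.

**Step 4: Shifting the plan.**

Take $v=\delta d/8$ in slide mode, and $v=0$ in the other modes. In every mode, $F_\ell v=0$ for all $\ell$. Let $u$ be given by Step 1.

The plan $D-e_\sigma+u$ belongs to $\mathcal D$. Started from $\bar q+\lambda+r_{\sigma'}$, it ends at

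$$q^{**}=q^*+v+(r_{\sigma'}-r_\sigma).$$

The last vector is nonpositive outside $B$, because the deleted activities can only add jobs to those queues. So $F_\ell q^{**}\le F_\ell q^*$ for each ceiling that does not involve $B$.

Also, $\|q^{**}-\bar q\|\le CT$. For large $C_1$, every ceiling that involves $B$ is therefore satisfied at $q^{**}$. Hence $\psi(q^{**})\le\psi(q^*)$, which proves part 1.

Under the hypothesis of part 2, and for large $C_1$, no coordinate in $B\cap L$ attains the maximum in $\zeta(q^{**})$. Thus

$$\zeta(q^{**})\le\zeta(q^*+v)=\zeta(q^*)-\delta.$$

This gives $\Phi(q^{**})\le W(\bar q)-\delta$, which proves part 2. ∎

### D.2 Proof of Lemma 2

A queue that is not served cannot decrease. Since $w2^n\ge2^{n/2}\ge64K$, one slot lowers any $\xi_j$ or $\phi_j$ by at most $w/8$.

For part 1, the anchor is served only when $x\ge33$, so $x\ge32$ persists. Outside $\Omega_n$ the policy idles, and increasing the queues cannot lead back into $\Omega_n$. Idling also cannot lower $h$.

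In wait mode, either $x-33\ge a$ or $\xi_j-71\ge a$ for some $j\in L$. The queue concerned is served only if it has a further margin of $w/8$. So $h\ge a$ persists.

In slide mode, take $j$ with $\phi_j=\phi\ge a$. If $\phi_j<a+w/8$, neither $j$ nor the riser is served. Otherwise $\phi_j$ falls by at most $w/8$. So $\phi\ge a$ persists.

For part 2, a queue served outside the slabs lies in an interval $[73\cdot2^n,74\cdot2^n)$, and it stays at or above the left endpoint. No such interval contains a number $\vartheta2^k$. ∎

### D.3 Proof of Lemma 3

**Choosing a good layer.** Take $M$, $\epsilon$ and $C_1$ from Lemma 1, and a small rational $\tau>0$ to be fixed below. Choose a rational $\hat r$ within $\epsilon$ of $r$, and a finite rational $\epsilon$-net of $[0,U]^I$ for $\hat\lambda$.

Whatever $\lambda$ is, one of these finitely many guesses satisfies Lemma 1. Its index $g$ is therefore at most a constant $g_0$. Put $\eta=\epsilon\tau2^{-g_0}$. Take $n_1$ large, so that in particular $G_n\ge g_0$ and $T\ge C_1$.

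Let $[a,a+w)$ be the layer of index $g$ in $[\iota,\iota+1)$, with $\iota=0$ for part 2. In part 2, $h$ means $\max_{j\ne1}\xi_j-73$ at scale $n$. Put $\rho=w/100$.

If the height never reaches $a$, there is nothing to prove. Otherwise it first does so with overshoot at most $\rho$, since $n$ is large. By Lemma 2, and by the same blocking argument in guide mode, it does not fall below $a$ again. It suffices to show that it stays below $a+w$.

**Removing the noise.** When a mode starts in this layer at time $s$, define

$$\bar Q(t)=Q(t)-N(t)+N(s).$$

Then $\bar Q(t+1)=\bar Q(t)+\lambda+r_{\sigma(t)}$. By quietness, $\|Q-\bar Q\|\le\epsilon T$ for the next $2^{n+12}/\delta$ slots. We check below that each case ends sooner.

The functions $\psi$ and $\Phi$ are Lipschitz, and a plan moves the state by at most $CT$. So $|\Psi-\psi|\le CT$ and $|W-\Phi|\le CT$, with $C$ independent of $\tau$. Recall that $T=\tau w2^n$. We fix $\tau$ so small that $C_1T$, and each error of the form $CT$ below, is at most $\rho2^n$.

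By Table 1, every ceiling that involves a blocked queue has scaled margin at least $w/8$. So Lemma 1(1) applies at every step, and $\Psi(\bar Q(t))$ is nonincreasing. If $\psi=0$ when the mode starts, then

$$\psi(Q(t))\le CT\le\rho2^n\tag{8}$$

up to and including the state at which the mode ends.

**Guide mode.** The mode starts with $\psi=0$, so (8) gives $h\le a+w/4+\rho$. Queue $1$ is not served, so $\bar Q_1$ gains at least $p_0\ge\delta$ per slot. Within $2^{n+11}/\delta$ slots, a slab is entered or $Q_1\ge2^{n+10}$. This proves part 2.

**Wait mode.** The mode starts with $\psi=0$. By (8),

$$\max\{x-33,\ z-71\}\le a+w/4+\rho.\tag{9}$$

The riser is not served, so the mode ends within $18\cdot2^n/\delta$ slots. At that time $\phi\le a+\rho$, so $h<a+w$. Either the state has left $\Omega_n$, or slide mode starts in the same layer.

**Slide mode.** This mode may be entered from wait mode or from a lower layer. In both cases it starts with (9) and with $a\le\phi\le a+\rho$. Thus $\psi=0$ at the start, and (8) gives

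$$\max\{x-33,\ \phi\}\le a+3w/4+\rho.\tag{10}$$

It remains to control $z$ and the duration. Define

$$V_1=2^{-n}W(\bar Q),\qquad V_2=129+a+\tfrac w4-8\cdot2^{-n}\bar Q_{i(n-1)},\qquad V=\max\{V_1,V_2\}.$$

By (8), and with $z$ and $\phi$ evaluated at $Q$,

$$|V_1-z|\le\rho,\qquad \big|V_2-(z+a+\tfrac w4-\phi)\big|\le\rho.\tag{11}$$

We claim that $V$ falls by at least $\delta2^{-n}$ in every slot. Each $V_i$ changes by at most $C2^{-n}$ per slot. For large $n$, it therefore suffices to consider the terms that are within $\rho$ of $V$.

- Suppose $V_1\ge V-\rho$. By (11), $\phi\ge a+w/4-3\rho$. Every blocked $j\in L$ then has $z-\xi_j=\phi-\phi_j\ge w/8-3\rho$. So Lemma 1(2) applies, and $V_1$ falls by at least $\delta2^{-n}$.

- Suppose $V_2\ge V-\rho$. By (11), $\phi\le a+w/4+3\rho<a+w/2$. So the riser is blocked, and $V_2$ falls by at least $8p_02^{-n}\ge\delta2^{-n}$.

This proves the claim.

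By (9) and (11), initially $V\le71+a+w/2+2\rho$. Hence, throughout the mode,

$$z-71\le a+w/2+3\rho.$$

Together with (10), this gives $h<a+w$. Finally, $V\ge-\rho$ and initially $V<73$. So the state leaves $\Omega_n$ within $75\cdot2^n/\delta$ slots. This proves part 1. ∎

### D.4 Proof of Lemma 4

By Lemma 2, a visit consists of at most $4G_n+4$ consecutive pieces. There is at most one wait piece and one slide piece per layer, and there are at most four idle pieces.

In idle and wait pieces the riser is not served. Each of these has expected length at most $16\cdot2^n/p_0$. It remains to show that a slide piece, with an arbitrary guess, has expected length at most $C4^n$.

**Translation invariance.** Translating $q$ by $d$ leaves $x$, every $\phi_j$ and $\psi$ unchanged. It lowers $\zeta$ by the constant $8$. So the minimizers of (2) and the blocked queues do not change.

Extend the slide rule of this layer to all of $\mathbb Z^I$ by the same formulas. Let $\tilde Q$ be the chain with the corresponding increment distributions. Its transition kernel commutes with translation by $d$, and it agrees with $Q$ until the piece ends.

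**Extracting fair coins.** Under every schedule, each of the increments $0,e_1,\dots,e_I$ has probability at least

$$p_1=p_0^I\prod_k(1-\mu_k).$$

Let $\ell=8|L|$. From any state, the $\ell$-step displacement of $\tilde Q$ equals $8\sum_{j\in L}e_j$ with probability at least $p_1^\ell$. The same holds for the displacement $e_{i(n-1)}$. These two vectors differ by $d$.

Put $\beta=2p_1^\ell$. We can then generate each block of $\ell$ steps as follows.

- With probability $\beta$, move by $8\sum_{j\in L}e_j+\chi d$, where $\chi\in\{0,1\}$ is a fair coin.
- Otherwise, use the residual kernel, which also commutes with translation by $d$.

Because both kernels commute with this translation, we may first run the chain with every coin set to zero and add the coins afterwards. Thus

$$\tilde Q(\ell k)\ \overset{\text{law}}{=}\ Y_k+(\chi_1+\dots+\chi_{B_k})\,d.$$

Here $B_k$ is Binomial$(k,\beta)$, and the coins are independent of $(Y_k,B_k)$.

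**Leaving the slab.** The slab contains at most $16\cdot2^n$ points of any progression $Y_k+\mathbb Zd$. A sum of $m$ fair coins takes any given value with probability at most $(m+1)^{-1/2}$. Therefore

$$\Pr\big(\tilde Q(\ell k)\in\text{slab }n\big)\le16\cdot2^n\,E\big[(1+B_k)^{-1/2}\big]\le\frac{16\cdot2^n}{\sqrt{\beta k}}.$$

For $k=\lceil2^{10}4^n/\beta\rceil$, this is at most $1/2$ from every starting state. By the Markov property, the piece has expected length at most $2\ell k\le C4^n$. ∎
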